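# THE PRICE OF UNKNOWN COVARIANCES IN RESOURCE ALLOCATION AMONG SIMULATION TIME STEPS

Claude

*Autonomous unpublished manuscript*

Stopping some simulated paths early can reduce the variance of an estimator of expected cumulative cashflow. The optimal allocation, found by Glasserman and Staum, depends on covariances that must themselves be learned. This paper determines the worst-case cost of learning them. Suppose that the budget pays for $N$ complete paths, that the number $m$ of equally costly steps lies between $N^{1/3}$ and a fixed power of $N$, and that the cashflows satisfy a high-order moment condition. Then the minimax relative excess of mean squared error over the known-covariance benchmark has order $N^{-2/3}$. The lower bound allows adaptive stopping and biased estimators. The upper bound is attained by an unbiased procedure that may suspend and resume paths and places no restriction on the correlations. Procedures that fix the allocation after a pilot run of complete paths achieve only order $N^{-2/5}$. Rules that learn the allocation but keep the actual cashflows have minimax excess asymptotic to $\sqrt{\ln(m^4/N)/N}$ over Gaussian models, even when given $N$ pilot paths for free.

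(*Simulation, efficiency: variance reduction. Statistics, design of experiments: pilot runs, minimax bounds.*)

## 1. INTRODUCTION

A simulation that stops some paths early must decide how many paths are to reach each time step. When the goal is the expectation of a sum of cashflows, Glasserman and Staum (2003) showed that the best decision can be read off a convex hull built from the covariances of the cashflows. Someone who does not know the expectation will seldom know the covariances. This paper asks how much error that ignorance must add.

Glasserman and Staum recommend a pilot run of complete paths. For a mortgage-backed security with 360 steps and a budget of 10,000 paths, they found that about 700 pilot paths worked well. They point out two dangers: a small pilot estimates the allocation poorly, and a large one spends too much on the late steps. In such applications the number of steps is not small compared with the number of pilot paths. We therefore let the horizon $m$ grow with the budget $N$.

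In §2 we formulate the problem and state the assumptions. Briefly, a procedure pays for every step it simulates, and its *excess* is the fraction by which its mean squared error exceeds the variance of the convex hull solution. Section 3 shows that the minimax excess has order $N^{-2/3}$ when $m$ lies between $N^{1/3}$ and a fixed power of $N$. Throughout this range, additional time steps do not change the order of the loss.

Attaining this rate takes two changes to the original method, and we prove a lower bound that motivates each. In §4, we show that committing to an allocation after a pilot of complete paths costs order $N^{-2/5}$, whatever estimator is used. The remedy is a pilot whose own paths stop early. In §5, we show that learning only the allocation costs $\sqrt{\ln(m^4/N)/N}$ in the worst Gaussian case. The remedy is to use fictitious cashflows that defer half of some payments.

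The closest earlier work is that of Poiani et al. (2023), who adapt path lengths to estimated covariances in policy evaluation. For bounded rewards, they bound the variance of their design by a constant multiple of the optimum plus further terms. Our bound has leading constant one and a remainder of optimal order, although we allow paths to be resumed. Kahalé (2020) meets the same convex hull in dimension reduction and estimates it by pilot simulation. Étoré and Jourdain (2010) learn optimal allocations in stratified sampling. In multifidelity estimation, Dixon et al. (2025) and Cowen-Breen et al. (2026) compete with the best linear estimator, a more demanding benchmark than ours. Their guarantees keep the number of variables fixed or depend on the error in the whole covariance matrix.

Several tools come from elsewhere. Studying a convex hull through its supporting lines, and the resulting cube-root rates, are familiar from monotone density estimation (Groeneboom 1985). Our pilot is a multilevel variance estimator in the spirit of Bierig and Chernov (2015). That averaging candidates can beat selecting one is known in statistical learning (Audibert 2007), and our averaging rule adapts the Q-aggregation criterion of Dai, Rigollet, and Zhang (2012). We remove bias with the cyclic splitting scheme of Avramidis and Wilson (1993). The first two lower bounds use Assouad's method; see Tsybakov (2009).

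Section 6 discusses the scope of the results and §7 concludes. Appendix A contains the proofs, and Appendix B assembles the algorithm.

## 2. EARLY STOPPING WITH UNKNOWN COVARIANCES

A model generates cashflows $X_1,\dots,X_m$ in sequence, and we want $\mu=\mathbf E[X]$, where $X=\sum_kX_k$. Each step costs $1/m$, so a path of length $k$ costs $C_k=k/m$. The budget is $N$. For $0\le j,k\le m$, define

$$A_k=\sum_{l\le k}X_l,\qquad Y_k=X-A_k,\qquad T_k=\mathbf{Var}[Y_k],\qquad D_{jk}=\mathbf{Var}[Y_j-Y_k].$$

Like Glasserman and Staum, we assume $T_k>0$ for $k<m$. Any vector $T$ with this property and with $T_m=0$ is called a *profile*.

An *allocation* is a vector $n_1\ge\dots\ge n_m>0$. The simple estimator averages $X_k$ over the first $n_k$ paths and sums over $k$. Its cost and variance (Glasserman and Staum 2003, Lemma 1) are

$$\operatorname{cost}(n)=\frac1m\sum_{k=1}^m n_k,\qquad \operatorname{var}(n;T)=\sum_{k=1}^m\frac{T_{k-1}-T_k}{n_k}.\tag{1}$$

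Let $W(n;T)$ be their product, and let $W^*=W^*(T)$ be its minimum over real allocations. The convex hull solution has variance $W^*/N$. This is our benchmark.

A *procedure* knows $m$ and $N$ but not the model. It repeatedly starts a new independent path or advances an existing path by one step, at a total cost that never exceeds $N$. Its choices may be randomized and may depend on everything it has seen. It may suspend and resume a path, but may not split it into several continuations. It then reports an estimate $\hat\mu$, whose *excess* is

$$\frac{N\,\mathbf E[(\hat\mu-\mu)^2]}{W^*}-1.$$

Fix $a\ge1$, put $p=120a$, and fix $L$ at least as large as the $L^{2p}$ norm of a standard normal variable. For the upper bounds we assume that $m\le N^a$ and that every sum $B$ of consecutive cashflows satisfies

$$\|B-\mathbf E[B]\|_{2p}\le L\sqrt{\mathbf{Var}[B]}.\tag{2}$$

Every Gaussian model satisfies (2), whatever its means and covariances. The notation $\lesssim$ hides constants depending only on $a$ and $L$.

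## 3. SOLUTION OF THE MINIMAX PROBLEM

It helps to describe an allocation by path lengths. Treat the path number as a continuous variable $s>0$, so that path $s$ has length $k_n(s)=\#\{k:n_k>s\}$. Define

$$\psi(s)=\min_{0\le k\le m}\,(s^2C_k+T_k),$$

and let $k^*(s)$ be the smallest minimizer. The first lemma restates the convex hull solution in these terms.

**LEMMA 1.** *For every profile $T$ and allocation $n$,*

$$\operatorname{cost}(n)=\int_0^\infty C_{k_n(s)}\,ds,\qquad \operatorname{var}(n;T)=\int_0^\infty T_{k_n(s)}\,\frac{ds}{s^2}.\tag{3}$$

*There is an allocation $n^*=n^*(T)$ with $k_{n^*}=k^*$. Its cost and variance both equal $\sqrt{W^*}$, so $\int_0^\infty\psi(s)s^{-2}ds=2\sqrt{W^*}$. Moreover,*

$$\psi(s)\le\min\{s^2,\,2s\sqrt{W^*}\},\qquad n_k^*\ge\min_{j<k}\sqrt{T_j},\qquad W^*\ge T_0/m.\tag{4}$$

Thus each path poses its own problem of choosing a length. That problem is hard when many lengths are nearly optimal. Define

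$$K_s(\eta)=\{k:s^2C_k+T_k\le\psi(s)+\eta\},\qquad w_s(\eta)=s^2\max_{j,k\in K_s(\eta)}|C_j-C_k|.$$

For a particular $s$, this set may be wide. On average it is narrow, whatever the profile.

**LEMMA 2.** *For all $S,\delta>0$,*

$$\frac1S\int_S^{2S}w_s(\delta\psi(S))\,ds\le32\max\{\sqrt\delta,\delta\}\,\psi(S).$$

We can now state the main result.

**THEOREM 1.** *There are positive constants $c_1,c_2,N_0$, depending only on $a$ and $L$, such that the following hold for $N\ge N_0$.*

*(a) If $m\le N^a$, then on every model satisfying (2), the procedure of Appendix B is unbiased and has excess at most $c_2N^{-2/3}$.*

*(b) If $m\ge N^{1/3}$, then every procedure has excess at least $c_1N^{-2/3}$ on some Gaussian model whose cashflows have nonnegative covariances.*

A heuristic explains the exponent. Merging the steps into $J$ blocks costs about $J^{-2}$ in efficiency, and learning an allocation for $J$ blocks costs about $J/N$. These balance at $J=N^{1/3}$. The heuristic treats learning as free and ignores the error in choosing where the blocks end. The next two sections deal with these two omissions.

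## 4. PILOT RUNS THAT STOP EARLY

A *pilot procedure* simulates complete paths until some stopping time, and then fixes the lengths of all remaining paths. Its estimate may use all the data in any way, for instance through missing data techniques.

**THEOREM 2.** *For sufficiently large $N$, the following hold.*

*(a) If $m\le N^a$, some unbiased pilot procedure has excess $\lesssim N^{-2/5}$ on every model satisfying (2).*

*(b) If $m\ge N^{1/3}$, every pilot procedure has excess $\gtrsim N^{-2/5}$ on some Gaussian model whose cashflows have nonnegative covariances.*

To do better, we learn from steps that the final allocation will need anyway. The second inequality in (4) identifies such steps, and a rough estimate of $T$ suffices to apply it.

The first stage simulates $r=\lceil N^{1/3}\rceil$ complete paths. Let $\tilde T_k$ and $\tilde D_{jk}$ be the resulting sample variances, and put

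$$\sigma_k=\sqrt{\tilde T_k/W^*(\tilde T)}.$$

Call $k$ *eligible* if $\sigma_k\le2\sigma_j$ for all $j\le k$. Both $0$ and $m$ are eligible.

The second stage simulates new paths in pairs. Set

$$P_i=2^ir,\qquad t_i=32P_i/N,\qquad \ell_0=m,\qquad \ell_i=\min\{k:\sigma_k\le t_i\}\quad(i\ge1).$$

The $\ell_i$ are nonincreasing and eventually zero. For each $i\ge0$, the first $P_i$ pairs are run at least to step $\ell_i$. For a random variable $B$, let $V_i[B]$ be the average over these pairs of $(B-B')^2/2$, where $B$ and $B'$ are its values on the two paths of a pair. For eligible $k$, define

$$\hat T_k=V_0[Y_k]+\sum_{i\ge1}\phi_{ik}\,(V_i-V_{i-1})[Y_k-Y_{\ell_i}],\qquad \phi_{ik}=\min\{1,(\sigma_k/t_i-2)^+\}.\tag{5}$$

If $\phi_{ik}>0$, eligibility forces $k<\ell_i$, so $Y_k-Y_{\ell_i}=A_{\ell_i}-A_k$ is observed. The weights are continuous in $\sigma_k$ so that similar tails have similar errors $Z_k=\hat T_k-T_k$.

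Say that the first stage is *accurate* if every $\tilde D_{jk}$ is within a factor $4/3$ of $D_{jk}$. This covers $\tilde T_k=\tilde D_{km}$.

**LEMMA 3.** *Assume (2), and scale the cashflows so that $W^*=1$. Conditional on an accurate first stage, any eligible $j,k$ with $T_j,T_k\le x$ satisfy*

$$\|Z_j-Z_k\|_p^2\lesssim D_{jk}\min\{\sqrt x/N,\ x/r\}.$$

## 5. FICTITIOUS CASHFLOWS

Even a free pilot does not suffice if the cashflows are left alone. An *allocation rule* observes $N$ complete paths at no charge and outputs an allocation $\hat n$, for use with the simple estimator on fresh paths. Ignoring rounding, its excess is $\mathbf E[W(\hat n;T)]/W^*-1$. The *plug-in rule* applies the convex hull solution to the sample variances.

**THEOREM 3.** *Let $N\to\infty$ with $N^{1/3}\le m\le N^a$. The minimax excess of allocation rules over Gaussian models is*

$$(1+o(1))\sqrt{\frac{\ln(m^4/N)}{N}},$$

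*and the plug-in rule attains it.*

So the rule of Glasserman and Staum is asymptotically the best of its kind, including the constant, but its excess is of larger order than $N^{-2/3}$. The difficult models have many neighboring steps whose tails have nearly equal variances and are weakly correlated. It is hard to select the best of these tails. Averaging two of them, however, yields a large gain, because

$$\mathbf{Var}\Big[\frac{Y_j+Y_k}2\Big]=\frac{T_j+T_k}2-\frac{D_{jk}}4.\tag{6}$$

For $j\le k$, this average is the tail left by the fictitious partial sum $(A_j+A_k)/2$, which is known at step $k$.

We credit each pair with only part of its gain, keeping the rest to absorb estimation error. For eligible $k$, let

$$H_k=\min_{\text{eligible }j\le k}\Big\{\frac{\hat T_j+\hat T_k}2-\frac{\tilde D_{jk}}{16}\Big\},\tag{7}$$

and let $j(k)$ be a minimizer. For other $k$, set $H_k=H_0$, so that no path stops there. Our procedure applies the convex hull solution to $H$.

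The following deterministic lemma describes how this choice can go wrong. Fix $s$, a set $\mathcal E$ of indices containing $k^*(s)$, numbers $Z_k$, and numbers $b_{jk}\in[D_{jk}/32,\,D_{jk}/8]$. For $j\le k$ in $\mathcal E$, put

$$G(j,k)=s^2C_k+\tfrac12(T_j+T_k)-b_{jk}.$$

Let $(\hat\jmath,\hat k)$ minimize $G(j,k)+\frac12(Z_j+Z_k)$, and define its regret

$$R(s)=s^2C_{\hat k}+\mathbf{Var}[(Y_{\hat\jmath}+Y_{\hat k})/2]-\psi(s).$$

**LEMMA 4.** *If $R(s)>0$, there is a $u\in[R(s),\,G(\hat\jmath,\hat k)]$ such that, for every $\eta\ge u$, the set $F=\mathcal E\cap K_s(4\eta)$ satisfies*

$$D_{jk}\le320\,(\eta+s^2|C_j-C_k|)\quad\text{for all }j,k\in F,\tag{8}$$

$$\max_{j,k\in F}|Z_j-Z_k|\ge u.\tag{9}$$

In words, positive regret is possible only if the nearly optimal tails vary no faster than a Brownian motion, up to the tolerance $\eta$. This is why Theorem 1(a) needs no assumption about correlations.

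## 6. EFFECTIVENESS

The table collects the results for $N^{1/3}\le m\le N^a$.

| Method | Models | Minimax excess |
|---|---|---|
| Any procedure | Condition (2) | Order $N^{-2/3}$ |
| Pilot of complete paths, any estimator | Condition (2) | Order $N^{-2/5}$ |
| Free pilot of $N$ paths, actual cashflows | Gaussian | $(1+o(1))\sqrt{\ln(m^4/N)/N}$ |

These are asymptotic worst-case statements. They do not conflict with the efficiency loss of 0.10% that Glasserman and Staum observed in their mortgage example. We have not optimized the constants or the moment order in (2), and we make no claim about performance at a particular budget.

The benchmark is the optimal simple estimator for the given cashflows. These may be any fictitious cashflows chosen in advance, provided they satisfy (2). We do not claim to match an estimator that knows all the regression coefficients among the cashflows.

Cost is measured in simulated steps. The procedure also stores the states of suspended paths and uses $O(m^2r)$ arithmetic operations to compute $\tilde D$.

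## 7. CONCLUSION

For polynomially long horizons with $m\ge N^{1/3}$, and under a moment condition, the worst-case price of not knowing the covariances in the early stopping problem has order $N^{-2/3}$. Neither committing after a pilot of complete paths nor learning only the allocation attains this rate. It is attained by applying two ideas from the original method to the learning problem itself. Early stopping makes nearly all of the pilot reusable, and fictitious cashflows replace a hard selection among stopping dates with an average.

## APPENDIX A: PROOFS

We use the Marcinkiewicz–Zygmund inequality in the following form. For fixed $q\ge2$, the average $\bar B$ of $n$ independent copies of $B$ satisfies $\|\bar B-\mathbf E[B]\|_q\le c_q\|B\|_q/\sqrt n$.

We also use the bounds $\psi(S)\le\psi(s)\le4\psi(S)$ for $S\le s\le2S$. With Lemma 1, they give $\sum_S\psi(S)/S\lesssim\sqrt{W^*}$, where $S$ runs over the integer powers of 2. Throughout, $N$ is large.

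**PROOF OF LEMMA 1.** Substitute $n_k=\int_0^{n_k}ds$ and $1/n_k=\int_{n_k}^\infty s^{-2}ds$ in (1) to get (3).

The function $k^*$ is nonincreasing and right-continuous. It equals $m$ for small $s$ and $0$ for large $s$. Hence it is $k_{n^*}$ for some allocation $n^*$, and by (3), $n^*$ minimizes cost plus variance. Over multiples of a fixed $n$, the minimum of this sum is $2\sqrt{W(n;T)}$, attained when the two terms are equal. This proves the assertions preceding (4).

Taking $k=m$ gives $\psi(s)\le s^2$. Since $\psi$ is nondecreasing, $\psi(s)/s\le\int_s^\infty\psi(t)t^{-2}dt\le2\sqrt{W^*}$. At $s=n_k^*$, the index $j=k^*(s)$ is less than $k$ and satisfies $T_j\le\psi(s)\le s^2$. Finally, $\operatorname{cost}(n)\ge n_1/m$, and $\operatorname{var}(n;T)\ge T_0/n_1$ by (3). ∎

**PROOF OF LEMMA 2.** Put $\eta=\delta\psi(S)$. If $\delta\ge1$, use $w_s(\eta)\le\psi(s)+\eta\le5\eta$.

Otherwise let $h=S\sqrt\delta/2$ and $c(t)=C_{k^*(t)}$. For $k\in K_s(\eta)$ and $j=k^*(t)$, add the inequalities

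$$t^2C_j+T_j\le t^2C_k+T_k,\qquad s^2C_k+T_k\le s^2C_j+T_j+\eta$$

to get $(t^2-s^2)(c(t)-C_k)\le\eta$. Taking $t=s\pm h$ gives

$$c(s+h)-\frac{\eta}{hS}\le C_k\le c(s-h)+\frac\eta{hS}.$$

Because $c$ is nonincreasing,

$$\int_S^{2S}\big(c(s-h)-c(s+h)\big)\,ds\le2h\,c(S/2)\le8h\psi(S)/S^2.$$

The average of $w_s(\eta)$ is therefore at most $4S^2\big(8h\psi(S)/S^3+2\eta/(hS)\big)=32\sqrt\delta\,\psi(S)$. ∎

**PROOF OF LEMMA 3.** By (3), $W^*$ is monotone and homogeneous in the profile, so $W^*(\tilde T)\in[3/4,4/3]$. Thus $\sigma_k$ is comparable to $\sqrt{T_k}$. Sample standard deviation is a seminorm, so $|\sigma_j-\sigma_k|\lesssim d$, where $d=\sqrt{D_{jk}}$. Assume $\sigma_j\ge\sigma_k$.

Imagine that infinitely many pairs are run to completion. Write $y_k=(Y_k-Y'_k)/\sqrt2$ and

$$Q_{ik}=y_k^2-\phi_{ik}(y_k-y_{\ell_i})^2.$$

Since $V_i[Y_k]\to T_k$ in $L^p$, telescoping in (5) shows that $-Z_k$ is the sum, over $i\ge1$, of the average of $Q_{ik}$ on $P_i$ pairs minus its average on $P_{i-1}$ pairs. Now

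$$Q_{ij}-Q_{ik}=(1-\phi_{ij})(y_j^2-y_k^2)+2\phi_{ij}\,y_{\ell_i}(y_j-y_k)-(\phi_{ij}-\phi_{ik})(y_k-y_{\ell_i})^2.$$

We bound the $L^p$ norms of these terms by (2) and Hölder's inequality.

- The first vanishes unless $\sigma_j<3t_i$, and has norm $\lesssim d\sigma_j$.
- The second vanishes unless $\sigma_j>2t_i$, and has norm $\lesssim dt_i$, because $\sigma_{\ell_i}\le t_i$.
- The third vanishes unless $\sigma_j>2t_i$ and $\sigma_k<3t_i$, and then has norm $\lesssim(d/t_i)t_i^2$.

Each norm is thus $\lesssim d\min\{t_i,\sigma_j\}$. Summing geometric series,

$$\|Z_j-Z_k\|_p\lesssim d\sum_{i\ge1}\min\Big\{\frac{\sqrt{P_i}}N,\frac{\sigma_j}{\sqrt{P_i}}\Big\}\lesssim d\min\Big\{\sqrt{\frac{\sigma_j}N},\frac{\sigma_j}{\sqrt r}\Big\}.$$

Since $\sigma_j\lesssim\sqrt x$, the lemma follows. ∎

**PROOF OF LEMMA 4.** Let $(j^\circ,k^\circ)$ minimize $G+b/2$. Write $\hat G,\hat b$ and $G^\circ,b^\circ$ for the values at the two pairs, and put

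$$\gamma=\psi(s)-G^\circ-b^\circ/2,\qquad u=\hat G-G^\circ.$$

Comparison with the pair $(k^*(s),k^*(s))$ shows that $\gamma\ge0$. By (6) and $D_{jk}/4\ge2b_{jk}$, we have $G^\circ\ge0$ and $\hat G-\psi(s)\ge R(s)+\hat b$. Hence $u\le\hat G$, and

$$u=(\hat G-\psi(s))+\gamma+b^\circ/2\ \ge\ R(s)+\hat b+\gamma+b^\circ/2.$$

In particular, each of $R(s)$, $\hat G-\psi(s)$, $\hat b$, $\gamma$, and $b^\circ/2$ is at most $u$.

Let $g_k=s^2C_k+T_k-\psi(s)\ge0$. For $j\le k$,

$$G(j,k)-\psi(s)=\tfrac12(g_j+g_k)+\tfrac12s^2(C_k-C_j)-b_{jk}.\tag{10}$$

This gives $g_{\hat\jmath}+g_{\hat k}\le4u$ and $g_{j^\circ}+g_{k^\circ}\le b^\circ\le2u$, so all four indices lie in $F$. The optimality of $(\hat\jmath,\hat k)$ gives

$$u\le\tfrac12(Z_{j^\circ}+Z_{k^\circ})-\tfrac12(Z_{\hat\jmath}+Z_{\hat k}),$$

which implies (9).

For $j\le k$ in $F$, we have $G(j,k)+b_{jk}/2-\psi(s)\ge-\gamma\ge-\eta$. By (10), $b_{jk}\le10\eta+s^2(C_k-C_j)$, which implies (8). ∎

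**PROOF OF THEOREM 1(a).** We use the notation of Appendix B. The procedure commutes with scaling, so assume $W^*=1$. Then $T_0\le m$ by (4).

*Feasibility.* After Step 2b, $\tilde T_k/2\le\hat T_k\le2\tilde T_k$. Also $\tilde D_{jk}\le2(\tilde T_j+\tilde T_k)$. Thus, for eligible $k$,

$$(\tilde T_{j(k)}+\tilde T_k)/8\le H_k\le\hat T_k\le2\tilde T_k.\tag{11}$$

So $H$ is a profile and $j(m)=m$. Every minimizer of $s^2C_k+\tilde T_k$ is eligible, so Lemma 1 gives $W^*(H)\le2W^*(\tilde T)$. For $i\ge1$ and $1\le k\le\ell_i$, it follows from (4), (11), and $N'\ge N/4$ that

$$\nu_k\ge\frac{N'\min_{j<k}\sqrt{H_j}}{\sqrt{W^*(H)}}\ge\frac N{16}\min_{j<k}\sigma_j>\frac{Nt_i}{16}=2P_i.$$

Also $n_k\ge\max\{\nu_k,2P_0\}$ for every $k$. Each group's final allocation therefore always contains all its second-stage work. The total cost is at most $r+3(N'+2r+1)=N$.

*Bias and correlation.* Condition on the first stage and on $U$. The design used by group $g+1$ depends only on group $g$. Hence $\hat\mu_{g+1}$ has conditional mean $\mu$ given the other two groups. Since $\hat\mu_g$ is a function of those two groups, the three estimates are unbiased and pairwise uncorrelated. The fallback in Step 1b is also unbiased. It remains to bound the variance of one group's estimate and the contribution of the fallback.

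*The exceptional event.* Let $\Omega$ be the event that all of the following hold:

- The first stage is accurate.
- Its first path has $|A_k-\mathbf E[A_k]|\le N\sqrt{\mathbf{Var}[A_k]}$ for every $k$.
- In the group supplying the design, every estimate (5) is within a factor $4/3$ of $T_k$.

On $\Omega$, Steps 1b and 2b have no effect. We have $\|\tilde D_{jk}-D_{jk}\|_p\lesssim D_{jk}/\sqrt r$. Given an accurate first stage, Lemma 3 with $j=m$ gives $\|Z_k\|_p\lesssim T_k/\sqrt r$. Markov's inequality and (2) now yield

$$\mathbf P[\Omega^c]\lesssim m^2r^{-p/2}\le m^2N^{-20a}.$$

Given the design, the group's variance is $\operatorname{var}(n;T')$, where $T'_k=\mathbf{Var}[X-A'_k]$. By (3), this is at most $\max_kT'_k$, which the clipping in Step 3b makes $\lesssim T_0+\kappa^2$. The fallback obeys the same bound. Since $\|T_0+\kappa^2\|_2\lesssim m^3N^4$, the event $\Omega^c$ contributes $\lesssim m^4N^{4-10a}\le N^{-2}$ to the variance.

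*Clipping and rounding.* Work on $\Omega$. For eligible $k$, let $B_k=(A_{j(k)}+A_k)/2$ and $T_k''=\mathbf{Var}[X-B_k]$. Ineligible indices play no role in (3), because no path stops there.

Eligibility and (2) give $\|B_k-\mathbf E[B_k]\|_4\lesssim\sqrt{T_0}$. The clipping interval contains $\mathbf E[B_k]\pm\kappa/2$. So, given the design,

$$\mathbf E[(B_k-A'_k)^2]\lesssim T_0^2/\kappa^2\lesssim T_0/(mN^2)^2.$$

Thus $T'_k\le T''_k+O(N^{-2})$, and clipping adds $O(N^{-2})$ to the variance.

For integers $i\ge0$ and $2r+i\le s<2r+i+1$, we have $k_n(s)=k_\nu(i+U)$. By (3),

$$\operatorname{var}(n;T'')\le\sum_{i\ge0}\frac{T''_{k_\nu(i+U)}}{(i+U)^2}.$$

The mean of the right side over $U$ is $\operatorname{var}(\nu;T'')=W(\nu;T'')/N'$.

*Reduction to regret.* Apply Lemma 4 with $\mathcal E$ the eligible set and $b_{jk}=\tilde D_{jk}/16$. On $\Omega$, the index $k^*(s)$ is eligible, since $T_{k^*(s)}\le T_j$ for all $j\le k^*(s)$. We may take $\hat k$ to be the smallest minimizer of $s^2C_k+H_k$, and $\hat\jmath=j(\hat k)$. By (11),

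$$G(\hat\jmath,\hat k)\lesssim s^2C_{\hat k}+H_{\hat k}\le s^2C_{k^*(s)}+H_{k^*(s)}\lesssim\psi(s).\tag{12}$$

Put $I=\int_0^\infty R(s)^+s^{-2}ds$. By (12), $I\lesssim1$. Under $T''$, the allocation $n^*(H)$ has cost plus variance at most $2+I$, so

$$W(\nu;T'')\le(1+I/2)^2=1+O(I).$$

As $3N'=N-O(N^{1/3})$, it suffices to show that $\mathbf E[I;\Omega]\lesssim N^{-2/3}$.

*Chaining.* Condition on an accurate first stage. Fix $S$ and $s\in[S,2S]$, and put $\rho=\sqrt{\psi(S)}/N$. Let $\eta=\delta\psi(S)$. Consider the event that $\Omega$ holds, $R(s)>0$, and the number $u$ in Lemma 4 lies in $(\eta/2,\eta]$. By (12), only $\delta\lesssim1$ matters.

The set $F=\mathcal E\cap K_s(4\eta)$ is now nonrandom. If it violates (8), the event is empty. Otherwise, since $T_k\lesssim\psi(S)$ on $F$, Lemma 3 gives

$$\|Z_j-Z_k\|_p^2\lesssim\rho\,(\eta+s^2|C_j-C_k|),\qquad j,k\in F.$$

The points $s^2C_k$, $k\in F$, lie in an interval of length $w=w_s(4\eta)$. Bisect it repeatedly until the cells have length at most $\eta$, and choose an index in each nonempty cell at each level. Link each chosen index to that of its parent cell, and link each $k\in F$ to the index chosen in its smallest cell.

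There are at most $2^l$ links at level $l$, and at most $m+1$ final links. The $L^p$ norm of a maximum of $n$ variables is at most $n^{1/p}$ times their largest norm. Therefore

$$\Big\|\max_{j,k\in F}|Z_j-Z_k|\Big\|_p\lesssim\sum_{l\ge1}2^{l/p}\sqrt{\rho2^{-l}w}+m^{1/p}\sqrt{\rho\eta}\lesssim\sqrt{\rho\,(w+m^{2/p}\eta)}.$$

By (9) and Chebyshev's inequality, our event contributes $\lesssim\rho(w/\eta+m^{2/p})$ to the expectation of $R(s)^+$. By Lemma 2 and $\delta\lesssim1$, the average of this over $s\in[S,2S]$ is $\lesssim\rho(\delta^{-1/2}+m^{2/p}\delta^{-1/4})$.

Let $\delta_0=(\rho/\psi(S))^{2/3}$, and sum over $\delta=2\delta_0,4\delta_0,\dots$. Values $u\le\delta_0\psi(S)$ contribute at most $\delta_0\psi(S)$. We obtain

$$\frac1S\int_S^{2S}\mathbf E[R(s)^+;\Omega]\,ds\lesssim\rho^{2/3}\psi(S)^{1/3}+m^{2/p}\rho^{5/6}\psi(S)^{1/6}.\tag{13}$$

Since $m^{2/p}\le N^{1/60}$, summing over powers of 2 gives

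$$\mathbf E[I;\Omega]\lesssim N^{-2/3}\sum_S\frac{\psi(S)^{2/3}+\psi(S)^{7/12}}S.$$

The sum is bounded by an absolute constant, because $\psi(S)\le\min\{S^2,2S\}$. ∎

**PROOF OF THEOREM 1(b).** *The models.* Let $J\le m/4$ be a positive integer, and set

$$d=\lfloor m/(4J)\rfloor,\quad c=d/m,\quad\lambda=Jc\in[\tfrac18,\tfrac14],\quad\epsilon=\tfrac1{3200},\quad\beta=\epsilon/J.$$

For $\theta\in\{0,1\}^J$, put $\alpha_j=1+(J-j)\beta$ and $y_j=\alpha_j+\beta\theta_j$. Then $1+\epsilon\ge y_1\ge\dots\ge y_J\ge1$.

Let $\xi_0,\dots,\xi_{J+1}$ be independent standard normal variables. For $\tau\in\mathbb R^{J+1}$ and a small $\omega>0$, the nonzero cashflows are

$$X_{jd}=\sqrt c\,\alpha_j(\tau_j+\xi_j),\qquad j=1,\dots,J,$$

$$X_{2Jd}=\tau_0+\sqrt\lambda\,\xi_0+\sqrt c\,\beta\sum_{j=1}^J\theta_j\xi_j,\qquad X_m=\omega\xi_{J+1}.$$

The state is the cashflow history. All covariances are nonnegative.

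Let $\Gamma=\lambda+c\sum_jy_j$, which lies in $[1/4,2/3]$. Allocate $y_j$ to the steps in $((j-1)d,jd]$, $1$ to those in $(Jd,2Jd]$, and $\omega$ to the rest. The cost is at most $\Gamma+\omega$. By (1), the variance is

$$\Gamma+c\beta^2\sum_j\theta_j(1-1/y_j)+\omega\le\Gamma+\epsilon\lambda\beta^2+\omega.$$

We may therefore fix $\omega$ so small that, for every $\theta$,

$$W^*\le\Gamma(\Gamma+2\epsilon\lambda\beta^2).\tag{14}$$

*Error in terms of sample sizes.* Fix a procedure. Let $N_j$ be the number of times it observes $X_{jd}$ for $1\le j\le J$, let $N_0$ here be the number of times it observes $X_{2Jd}$, and let $Q$ be its number of complete paths. The budget implies

$$c\sum_{j=1}^JN_j+\lambda N_0+Q/2\le N.$$

Give $\theta$ the uniform prior and, independently, give the $\tau_j$ independent $\mathcal N(0,v)$ priors. Put $\tau'=\tau_0-\sqrt c\,\beta\sum_j\theta_j\tau_j$, so that $\mu=\tau'+\sqrt c\sum_jy_j\tau_j$.

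The procedure's choices contribute no factor involving $\tau$ to the likelihood. Given $\theta$, the likelihood is therefore Gaussian in $(\tau',\tau_1,\dots,\tau_J)$, with diagonal precision $(N_0/\lambda,N_1,\dots,N_J)$. The posterior variance of $\mu$ given $\theta$ depends only on $\theta$, $v$, and the counts. As $v\to\infty$, it tends to

$$V=\frac\lambda{N_0}+\sum_{j=1}^J\frac{cy_j^2}{N_j},$$

which is infinite if a count is zero.

Put $z_j=\Gamma N_j/N$. The identity $y^2/z=2y-z+(y-z)^2/z$ and the budget give

$$\frac{NV}\Gamma\ge\Gamma+\frac{\Gamma Q}{2N}+c\sum_{j=1}^J\Big[\frac{(y_j-z_j)^2}{z_j}+\frac{(1-z_0)^2}{z_0}\Big].$$

Guess that $\theta_j=1$ exactly when $N_j>(\alpha_j+\beta/2)N_0$. When the counts are positive, a wrong guess implies $|z_j/z_0-y_j|\ge\beta/2$. Then $|z_j-y_j|$ or $|z_0-1|$ is at least $\beta/10$, so the $j$th bracket is at least $\beta^2/200$. Hence, in all cases,

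$$\frac{NV}\Gamma\ge\Gamma+\frac Q{8N}+\frac{c\beta^2}{200}\,\#\{\text{wrong guesses}\}.$$

There are finitely many values of $\theta$ and the counts. The same inequality therefore holds for the posterior variance, up to an error that tends to zero uniformly as $v\to\infty$.

Suppose that the excess is at most $e\ge0$ on all these models. By (14), $N/\Gamma$ times the mean squared error is at most $\Gamma+2\epsilon\lambda\beta^2+e$. For each $\theta$, the mean squared error averaged over $\tau$ is at least the expected posterior variance. Averaging over $\theta$ gives

$$e\ge\frac{\mathbf E[Q]}{8N}+\lambda\beta^2\Big(\frac f{200}-2\epsilon\Big)-o(1)\qquad(v\to\infty),\tag{15}$$

where $f$ is the expected fraction of wrong guesses. If $f\ge1/4$, the middle term is at least $\lambda\beta^2/1600\gtrsim J^{-2}$.

*Many guesses are wrong.* Fix $\tau$ and flip $\theta_j$. This changes only the conditional mean of $X_{2Jd}$, by $\pm\sqrt c\,\beta\xi_j$. By the chain rule, the Kullback–Leibler divergence between the two laws of the data is $\beta^2/(2J)$ times the expected sum of $\xi_j^2$ over paths reaching step $2Jd$. These paths are among those reaching step $jd$. By Wald's identity, the divergence is at most $\beta^2\mathbf E_{\theta,\tau}[N_j]/(2J)$.

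Since $\sum_{j\ge1}N_j\le8NJ$, the average $\mathcal K$ of these divergences over $j,\theta,\tau$ is at most $4\epsilon^2N/J^3$. Pinsker's and Jensen's inequalities give

$$f\ge\tfrac12\big(1-\sqrt{\mathcal K/2}\big).$$

Take $J=\lfloor N^{1/3}/4\rfloor$. Then $\mathcal K\le1/2$, so $f\ge1/4$, and (15) gives $e\gtrsim N^{-2/3}$. ∎

**PROOF OF THEOREM 2.** For (a), keep Step 1 of Appendix B. In Step 2a, simulate $P=\lceil N^{3/5}\rceil$ complete pairs and let $\hat T_k$ be the average of $(Y_k-Y_k')^2/2$. Keep Steps 2b and 3, with $N'=N-3r-2P-1$, and apply the design to one group of fresh paths. This is an unbiased pilot procedure.

The bound of Lemma 3 is replaced by $\|Z_j-Z_k\|_p^2\lesssim D_{jk}x/P$, which follows directly from (2). The proof of Theorem 1(a) then applies with $\rho=\psi(S)/P$. The right side of (13) becomes $\lesssim P^{-2/3}\psi(S)$, so the excess is $\lesssim P^{-2/3}+P/N\lesssim N^{-2/5}$.

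For (b), use the preceding proof with $J=\lceil N^{1/5}\rceil$. The guesses now depend only on the pilot and on auxiliary randomization. Applying the divergence bound to the pilot alone gives $\mathcal K\le\epsilon^2\mathbf E[Q]/(2J^3)$. If $\mathbf E[Q]\le J^3$, then $f\ge1/4$. Otherwise, the first term in (15) is at least $1/(8J^2)$ and the second is at least $-\epsilon^3/J^2$. In both cases, $e\gtrsim J^{-2}\gtrsim N^{-2/5}$. ∎

**PROOF OF THEOREM 3.** Put $M=mN^{-1/4}$ and $\Delta=2\sqrt{(\ln M)/N}$, which is the claimed rate. Note that $\ln M$ is comparable to $\ln N$.

*Upper bound.* Assume $W^*=1$. In this proof, $\hat T_k$ is the sample variance on $N$ paths and $Z_k=\hat T_k-T_k$. For $k<m$, the variable $(N-1)\hat T_k/T_k$ is chi-square with $N-1$ degrees of freedom. Take $\delta$ to be a large enough constant times $\Delta$ that the event

$$\Omega=\{|Z_k|\le\delta T_k\text{ for all }k\}$$

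fails with probability at most $1/(mN^2)$.

By (3), $W(\hat n;T)\le\max_{k<m}(T_k/\hat T_k)\,\max_{k<m}(\hat T_k/T_k)$. Each maximum has fourth moment $O(m)$, so $\Omega^c$ contributes $O(1/N)$ to the expectation.

On $\Omega$, the minimizer $\hat k$ of $s^2C_k+\hat T_k$ lies in $F_s=K_s(3\delta\psi(s))$. Let $\zeta_s$ be the maximum of zero and the numbers $-Z_k/T_k$ for $k\in F_s\setminus\{m\}$. Then $\zeta_s\le\delta$ on $\Omega$. With $k^*=k^*(s)$ and $w=w_s(3\delta\psi(s))$,

$$s^2C_{\hat k}+T_{\hat k}-\psi(s)\le Z_{k^*}-Z_{\hat k}\le|Z_{k^*}|+\zeta_sT_{k^*}+\delta\big(w+3\delta\psi(s)\big).\tag{16}$$

We integrate against $s^{-2}ds$, using $\int T_{k^*(s)}s^{-2}ds=1$. The first term on the right contributes $O(N^{-1/2})$ in expectation. By Lemma 2, the last contributes $O(\delta^{3/2})$. Both are $o(\Delta)$.

The chi-square moment generating function gives $\mathbf E[e^{-tZ_k/T_k}]\le e^{t^2/(N-1)}$ for $t\ge0$. Bounding $e^{t\zeta_s}$ by a sum and optimizing over $t$ gives

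$$\mathbf E[\zeta_s]\le2\sqrt{\ln(1+|F_s|)/(N-1)}.$$

Now $|F_s|\le1+mw/s^2$. By Lemma 2 and $\psi(S)\le S^2$, its average on $[S,2S]$ is $\lesssim1+m\sqrt\delta\lesssim M(\ln N)^{1/4}$. So $|F_s|\le M\ln N$ outside a fraction $o(1)$ of each such interval, uniformly in $S$. The exceptional values of $s$ contribute $o(\delta)$ on $\Omega$. For the others, $\mathbf E[\zeta_s]\le(1+o(1))\Delta$.

The integral $I$ of the left side of (16) thus satisfies $\mathbf E[I;\Omega]\le(1+o(1))\Delta$. On $\Omega$, we have $I\le6\delta$ and $W(\hat n;T)\le(1+I/2)^2$. The upper bound follows.

*Lower bound.* Fix small $\epsilon,x_0>0$; constants may now depend on them. Put

$$\delta=(1-\epsilon)\Delta,\qquad\Lambda=\ln(1+1/x_0),\qquad f(x)=\frac1{x+x_0}-\frac1{1+x_0}.$$

Let $\psi_0(s)=\min_{0\le x\le1}(s^2x+f(x))$. For $s$ in $\mathcal S=[1/(1+x_0),1/x_0]$, the minimizer is $x(s)=1/s-x_0$. For other $s$, it is an endpoint. Direct integration gives

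$$\int_0^\infty\psi_0(s)\frac{ds}{s^2}=2\Lambda,\qquad\int_{\mathcal S}f(x(s))\frac{ds}{s^2}\ge\Lambda-1.$$

Partition $1,\dots,m-1$ into consecutive blocks of sizes between $M$ and $3M$. Independently in each block, mark one uniformly chosen index. Given the marks, let $Y_0,\dots,Y_{m-1}$ be independent centered normal variables, with variance $(1-\delta)f(k/m)$ if $k$ is marked and $f(k/m)$ otherwise. The cashflows are $X_k=Y_{k-1}-Y_k$, with $Y_m=0$.

Every $x(s)$ is within $O(N^{-1/4})$ of a marked point $k/m$, and $N^{-1/2}=o(\delta)$. Hence $\psi(s)\le\psi_0(s)-\delta f(x(s))+o(\delta)$ uniformly on $\mathcal S$, while $\psi\le\psi_0$ elsewhere. By Lemma 1, for every choice of marks,

$$W^*\le\Lambda^2\big(1-\delta(1-1/\Lambda)+o(\delta)\big).\tag{17}$$

Next we show that the marks cannot be located. Let $\mathcal L_k$ be the likelihood ratio of marked to unmarked, based on the $N$ values of $Y_k$. If $k$ is marked, $\ln\mathcal L_k$ has mean

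$$(1+o(1))N\delta^2/4=(1+o(1))(1-\epsilon)^2\ln M$$

and variance $O(\ln M)$. By Chebyshev's inequality, $\mathcal L_k>M^{1-\epsilon}$ with probability $O(1/\ln N)$.

Consider any guess of the mark in a block. Changing measure to the unmarked law shows that the probability of guessing correctly while the mark has $\mathcal L_k\le M^{1-\epsilon}$ is at most $M^{1-\epsilon}/M$. Thus, if $\pi_k$ is the posterior probability that $k$ is marked, the largest $\pi_k$ in a block has expectation $O(1/\ln N)$.

Let $\pi(s)$ be the largest $\pi_k$ among indices with $s^2C_k+f(C_k)\le\psi_0(s)+\delta f(0)$, or zero if there are none. Since $f$ is strongly convex, these $C_k$ lie in a fixed interval of length $O(\sqrt\delta)$. That interval meets $O((\ln N)^{1/4})$ blocks. Therefore $\mathbf E[\pi(s)]=o(1)$ uniformly in $s$.

The posterior mean profile is $\bar T_k=(1-\delta\pi_k)f(C_k)$. Treating the indices just described and the others separately, we find

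$$\min_k\,(s^2C_k+\bar T_k)\ge(1-\delta\pi(s))\,\psi_0(s).$$

Since $W$ is linear in the profile, Lemma 1 and Jensen's inequality show that every allocation rule satisfies

$$\mathbf E[W(\hat n;T)]=\mathbf E[W(\hat n;\bar T)]\ge\mathbf E[W^*(\bar T)]\ge\Lambda^2(1-o(\delta)).$$

By (17), its excess for some choice of marks is at least $(1-\epsilon)(1-1/\Lambda-o(1))\Delta$. Let $\epsilon$ and $x_0$ tend to zero. ∎

## APPENDIX B: ALGORITHM

*Step 1.* Obtain rough variances.

(a) Simulate $r=\lceil N^{1/3}\rceil$ complete paths and compute $\tilde T$ and $\tilde D$.

(b) If $\tilde T_k=0$ for some $k<m$, report the average of $X$ on $N-r$ fresh complete paths and stop.

(c) Compute the eligible indices and the lengths $\ell_i$ of §4. Set $\kappa=mN^2\sqrt{\tilde T_0}$ and $N'=(N-r)/3-2r-1$. Draw $U$ uniformly from $(0,1)$.

*Step 2.* Run the second stage in three groups of fresh paths. In each group:

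(a) Run the first $P_i$ pairs to step $\ell_i$, for every $i$, and compute $\hat T$ from (5).

(b) If $\hat T_k\notin[\tilde T_k/2,\,2\tilde T_k]$ for some eligible $k$, replace all of $\hat T$ by $\tilde T$.

*Step 3.* Compute a design from each group.

(a) Compute $H_k$ and $j(k)$ from (7).

(b) Put $A'_0=0$ and $A'_m=X$. For eligible $0<k<m$, let $A'_k$ be $(A_{j(k)}+A_k)/2$, clipped to lie within $\kappa$ of its value on the first path of Step 1. For ineligible $k$, put $A'_k=A'_{k-1}$.

(c) Let $\nu=N'n^*(H)/\sqrt{W^*(H)}$, the convex hull allocation for $H$ with cost $N'$. Put $n_k=2r+\lceil\nu_k-U\rceil$.

*Step 4.* Complete the simulation.

(a) Number the groups modulo 3, and give group $g+1$ the design computed from group $g$.

(b) In each group, keep the paths in their original order. Resume them and start new ones until the first $n_k$ paths have reached step $k$, for every $k$.

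(c) Let $\hat\mu_g$ be the simple estimator in group $g$ for the fictitious cashflows $A'_k-A'_{k-1}$. Report $(\hat\mu_1+\hat\mu_2+\hat\mu_3)/3$.
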